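\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cheb}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Re-drawing the Scenario\\ in Robust Blackbox Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blackbox function is queried $T$ times under noise, while the hidden scenario that defines it is drawn anew $\alpha$ times. We charge each query the amount by which it falls below the max-min value of all the scenarios, so that good rounds cannot offset bad ones. Learning each scenario separately gives average regret of order $\sqrt{\alpha\gamma_T/T}$, where $\gamma_T$ is the information gain of the kernel. We prove that $\sqrt{(\alpha+\gamma_T)/T}$ is attainable for every kernel, up to logarithmic factors, even if no scenario lasts long enough to be learned. This is optimal up to logarithmic factors for Mat\'ern kernels and for unstructured design sets. When scenarios greatly outnumber designs, we determine the minimax regret up to a constant. It is $\sqrt{\alpha/T}/\log^{3/2}T$ as long as each scenario lasts for $\log T$ queries. For faster re-draws it is $(\alpha/T)^2$ under sub-Gaussian noise, so that $\alpha=o(T)$ is necessary and sufficient for consistency. Under Gaussian noise the regret vanishes even with a new scenario at every query, at the exact rate $(\log\log T/\log T)^2$.
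\end{abstract}

\section{Introduction}

A robust design has to perform well under conditions that its designer does not control. If performance can only be measured by a noisy simulation or experiment, the designer faces a bandit problem: each query returns one value, under whichever scenario is in force. The scenario approach~\cite{CC06} takes as its target the best worst-case value over finitely many scenarios. In a running system these scenarios arrive one after another, and each may be gone before much has been learned about it.

Bopardikar and Srivastava~\cite{BS18} raised this issue for Gaussian process (GP) bandits. They introduced the \emph{frequency of re-draw} $\alpha=\alpha(T)$, the number of fresh scenarios within $T$ queries. They proved a regret bound of order $\sqrt{\alpha\gamma_T/T}$ up to logarithms, where $\gamma_T$ is the information gain~\cite{SKKS10}, and proposed sublinear growth of $\alpha$ as a sufficient condition for consistency. They also asked for tighter bounds and for methods that sample scenarios sequentially. Two questions result. Must the complexity of the function be paid for again at every re-draw? How fast can the scenario change before robust optimization becomes impossible?

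Later work on robust GP optimization~\cite{BSJC18,KBJK20,SBKK20} places a kernel on the uncertain parameter, which the learner chooses or observes. Our scenarios are hidden and unrelated to one another. Non-stationary kernel bandits~\cite{HLT23,IT25} compete with the best design of each scenario, which forces them to learn every scenario. Adversarial linear and kernel bandits~\cite{DHK07,CPB19} have no dependence on $\alpha$, but they control a signed sum, in which a surplus in one scenario conceals a failure in another. Criteria without cancellation include satisficing regret, studied for a known target in a stationary environment~\cite{MHO23}, and positive constraint violation, where the bounds grow with the total amount of non-stationarity~\cite{SKCMG26}.

When scenarios are short-lived, our problem is related to estimating the endpoint of a distribution from noisy samples~\cite{GT04,BKY21}. There we use polynomial approximation and moment matching, a method developed for nonsmooth functionals in~\cite{LNS99,CL11,JVHW15,WY19}.

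This paper answers both questions for a regret in which the re-drawn scenario acts on the queried design and nothing cancels. There are three contributions. First, we give an algorithm whose regret depends on the sum $\alpha+\gamma_T$ in place of the product, for every kernel and every sequence of scenarios (Theorem~\ref{thm:kernel}). Up to logarithms, the first $\gamma_T$ re-draws therefore cost nothing. Second, we find the exact order of the minimax regret when re-draws dominate (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound allows arbitrary scenarios, while the lower bound uses independent and identically distributed (i.i.d.) ones. Third, we settle when consistency is possible (Corollary~\ref{cor:minimax}). Sublinear $\alpha$ is necessary and sufficient under general sub-Gaussian noise, and no condition is needed under Gaussian noise.

Without structure, an additive bound with $|X|$, the number of designs, in place of $\gamma_T$ is elementary: a design that has been seen to fail can be discarded. The difficulty in Theorem~\ref{thm:kernel} is to discard designs that are never queried, without ever fitting a model to a scenario. The proof combines importance-weighted linear estimates~\cite{DHK07,CKJ21}, randomized truncation~\cite{RG15}, outlier removal~\cite{DV04}, and the rule of staying with a winner from infinite-armed bandits~\cite{BCZHS97}.

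Section~\ref{sec:background} collects background and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:main} presents the algorithms and results, Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Background Results and Notation}\label{sec:background}

Throughout, $T\ge3$ and $L:=\log T$. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Information gain}

Let $k$ be a positive semidefinite kernel on a finite set $X$, with reproducing kernel Hilbert space $\mathcal H$. The information gain is
\[
\gamma_T:=\max_{x_1,\dots,x_T\in X}\tfrac12\log\det\big(I+[k(x_s,x_t)]_{s,t}\big).
\]
We use a continuous version. Let $\phi(x):=(1,k(x,\cdot))\in\mathbb R\oplus\mathcal H$ and
\[
\Gamma:=\max_p\ \log\det\Big(I+T\sum_{x}p(x)\phi(x)\phi(x)^\top\Big),
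\]
where $p$ ranges over probability vectors on $X$. Note that $\Gamma\ge\log(1+T)\ge1$.

\begin{lemma}[Size of $\Gamma$]\label{lem:gamma}
We have $\Gamma\le|X|\log(1+T+T\max_xk(x,x))$. If $k(x,x)\le1$ for all $x$, then also $\Gamma\le3\gamma_T+\log(1+T)$.
\end{lemma}

\subsection{Chebyshev polynomials}\label{sec:cheb}

The Chebyshev polynomial $\Cheb_q$ of degree $q$ has leading coefficient $2^{q-1}$ and $q$ roots in $[-1,1]$. It satisfies $\Cheb_q(\cos\theta)=\cos q\theta$ and $\Cheb_q(\cosh\theta)=\cosh q\theta$. Moreover, $\Cheb_q(1+y)\ge1+q^2y$ for $y\ge0$, and $|\Cheb_q(y)|\le|2y|^q$ for $|y|\ge1$.

Consider Lagrange interpolation at the nodes $u_j=a\sin^2(j\pi/2q)$, $0\le j\le q$. At any other point $u$, the values of the basis polynomials are proportional to $(-1)^jc_j/(u-u_j)$, where $c_0=c_q=\frac12$ and $c_j=1$ otherwise~\cite{BT04}.

\section{Problem set-up}\label{sec:problem}

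The rounds $1,\dots,T$ are divided into $\alpha$ consecutive \emph{blocks}, according to a schedule known to the learner. A hidden scenario $\delta_i$ is in force during block $i$. In round $t$, which lies in block $i(t)$, the learner chooses a design $x_t\in X$ and observes
\[
y_t=F(x_t,\delta_{i(t)})+n_t .
\]
The sequence $\delta_1,\dots,\delta_\alpha$ is arbitrary but fixed in advance. Random scenarios are covered by conditioning on them.

\begin{assumption}[Scenario functions]\label{as:F}
Every $F(\cdot,\delta)$ takes values in $[-1,1]$ and has norm at most $1$ in $\mathcal H$.
\end{assumption}

The kernel $k(x,x')=|X|\one\{x=x'\}$ admits every function from $X$ to $[-1,1]$. We call this the \emph{unstructured} case. After division by $C\sqrt{\log(|X|T)}$, it contains with high probability the scenarios of~\cite{BS18}, that is, samples of centered GPs with variance at most one and kernels depending on $\delta$.

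\begin{assumption}[Noise]\label{as:noise}
Conditionally on the past and on $x_t$, we have $\E e^{\lambda n_t}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{assumption}

We call such noise \emph{sub-Gaussian}. We call it \emph{Gaussian} if the $n_t$ are i.i.d.\ standard normal.

\begin{definition}[Regret under re-draw]\label{def:regret}
Let $J:=\max_{x\in X}\min_{i\le\alpha}F(x,\delta_i)$, attained at $x^*$. The regret is
\[
R_T:=\frac1T\sum_{t=1}^T\big(J-F(x_t,\delta_{i(t)})\big)_+ .
\]
\end{definition}

The learner does not know $J$, which depends on scenarios yet to come. Since $J\ge\max_x\inf_\delta F(x,\delta)$, a bound on $R_T$ also bounds the shortfall from the true robust value.

Definition~\ref{def:regret} differs from the one in~\cite{BS18}. There the learner selects which stored scenario to query, the regret is signed, and the re-drawn scenario enters only through the benchmark. An extra scenario can only lower a max-min value, so that regret never exceeds its value without re-draws. This accounts for the convergence observed in~\cite{BS18} at $\alpha=T$. Our lower bounds concern Definition~\ref{def:regret}, under which the design has to withstand the new scenario.

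\begin{definition}[Minimax regret and consistency]
A schedule is \emph{periodic} if all blocks have length $m=T/\alpha$. For a periodic schedule, $\mathcal R(T,\alpha)$ is the infimum over algorithms of the supremum of $\E R_T$ over admissible scenarios and noise. A frequency $\alpha(T)$ \emph{admits consistency} if $\mathcal R(T,\alpha(T))\to0$.
\end{definition}

\section{Minimax Regret under Re-draw}\label{sec:main}

Both of our algorithms maintain a \emph{level} $\tau$, a guess for $J$ that starts at $1$. They lower it by a step $\eps$ when the data show that no design has stayed above it. The \emph{gap} of a design in the current scenario is $\Delta(x):=\tau-F(x,\delta)$.

\subsection{An algorithm for every kernel}

Set
\begin{equation}\label{eq:params}
n_0=\lceil320L\rceil,\quad
\eta=\frac1{2200\,\Gamma},\quad
\beta=4\sqrt{\frac\Gamma T},\quad
\eps=200\sqrt{\frac{\alpha L+\Gamma L^2\log(|X|T)}{T}} .
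\end{equation}
The basic step is the trial in Algorithm~\ref{alg:trial}. It examines one design at increasing precision, and gives up with probability $\frac12$ after each inconclusive stage.

\begin{algorithm}[ht]
\caption{Trial of design $x$ at level $\tau$, with $r\ge3n_0$ rounds available}\label{alg:trial}
\begin{algorithmic}[1]
\STATE Let $j_r$ be the largest integer with $3n_04^{j_r}\le r$.
\FOR{$j=0,\dots,j_r$}
\STATE Query $x$ for $n_04^j$ rounds. Let $G$ be $\tau$ minus the mean of these observations.
\IF{$|G|\ge2^{-j}$ or $j=j_r$}
\STATE Compute $G'$ in the same way from $n_04^j$ new queries.
\STATE Let $Z$ be $2^jG'$ clipped to $[-4,4]$.
\STATE Return $Z$, with verdict \textsc{low} if $G\ge2^{-j}$ and \textsc{keep} otherwise.
\ENDIF
\STATE Toss a fair coin. On tails, return $Z=0$ with verdict \textsc{drop}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Robust optimization under re-draw}\label{alg:kernel}
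\begin{algorithmic}[1]
\STATE Cut each block into as few \emph{segments} of length at most $3n_0/\eps^2$ as possible.
\STATE Set $\tau=1$ and $w\equiv1$. Write $W=\sum_xw(x)$.
\FOR{each segment}
\WHILE{$r\ge3n_0$ rounds remain in the segment}
\STATE Set $p=w/W$ and $S=X$. Write $A=I/T+\sum_{x\in S}p(x)\phi(x)\phi(x)^\top$.
\STATE While some $x\in S$ has $\phi(x)^\top A^{-1}\phi(x)>2\Gamma$, remove it from $S$ and recompute $A$.
\STATE Draw $\hat x$ from $p$ conditioned on $S$. Run Algorithm~\ref{alg:trial} on $\hat x$ to obtain $Z$.
\STATE For $x\in S$, let $z(x)=p(S)\,\phi(x)^\top A^{-1}\phi(\hat x)\,Z$ and divide $w(x)$ by $1+\eta(z(x)-\beta)$.
\STATE If $W<1/T$, lower $\tau$ by $\eps$ and reset $w\equiv1$.
\STATE If the verdict was \textsc{keep}, query $\hat x$ until the segment ends.
\ENDWHILE
\STATE Query any design in the remaining rounds of the segment.
\ENDFOR
\end{algorithmic}
\end{algorithm}

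The output $Z$ is a bounded and almost unbiased estimate of the gap, and it is usually zero when the gap is small. Algorithm~\ref{alg:kernel} spreads this estimate to other designs through the kernel. Because $Z$ is sparse, the step size $\eta$ can be of order $1/\Gamma$, and about $\Gamma\log(|X|T)$ verdicts \textsc{low} refute a level. These verdicts may all come from different scenarios. A design above the level undoes the effect of only a constant number of them. Such a design is then kept, so this happens at most once per segment.

\begin{theorem}[Regret for every kernel]\label{thm:kernel}
Under Assumptions~\ref{as:F} and~\ref{as:noise}, for every schedule with $\alpha$ blocks and every sequence of scenarios, Algorithm~\ref{alg:kernel} satisfies
\[
\E R_T\le C\sqrt{\frac{\alpha\log T+\Gamma\log^2T\,\log(|X|T)}{T}} .
\]
\end{theorem}

The running time is polynomial in $|X|$ and $T$. By Lemma~\ref{lem:gamma}, the bound is $\sqrt{(\alpha+\gamma_T)/T}$ up to logarithms whenever $k(x,x)\le1$.

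\subsection{The exact price of frequent re-draws}

We now take a periodic schedule with block length $m=T/\alpha$. One block reveals the value of a design only to within $m^{-1/2}$, so the term $\sqrt{\alpha/T}$ may look final. However, failures that are too small to see in any one block can be detected in aggregate. The correct rate is
\begin{equation}\label{eq:psi}
\psi:=\begin{cases}
m^{-1/2}L^{-3/2},& m\ge L,\\[2pt]
m^{-2},& m<L,\ \text{sub-Gaussian noise},\\[2pt]
\big(\log(eL/m)/L\big)^2,& m<L,\ \text{Gaussian noise}.
\end{cases}
\end{equation}
Detection uses the following statistic, which is essentially a product of batch means shifted by Chebyshev roots.

\begin{lemma}[Block statistic]\label{lem:stat}
Suppose we observe $u+n_t$ for $m$ rounds, with $u\in[-2,3]$. Let $q\ge1$ be an integer, and consider two cases:
\begin{enumerate}
\item[(i)] the noise is sub-Gaussian, $m\ge4q$, $a=10\sqrt{q/m}$ and $V=C^q$;
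\item[(ii)] the noise is Gaussian, $a=3$ and $V=(C(1+q/m))^{2q}$.
\end{enumerate}
Put $\eps=a/(4q^2)$. In either case there is a possibly randomized statistic $Y$ such that
\[
\E Y\ge\tfrac12u_--\eps,\qquad \E Y^2\le\eps^2V+u_-^2,\qquad\text{and}\quad\E Y\le\eps\ \text{ if }u\ge0 .
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Robust optimization under frequent re-draw}\label{alg:fast}
\begin{algorithmic}[1]
\STATE Given $q$, take $\eps,V$ from Lemma~\ref{lem:stat}. Set $B=2\sqrt{10L/m}$ and $H=\eps V+B^2/\eps$.
\FOR{$\tau=1,\,1-\eps,\,1-2\eps,\dots$}
\FOR{$x\in X$}
\STATE Start a \emph{run}, which queries $x$ in every round. After each complete block of the run, compute $Y$ from the values $y_t-\tau$ and clip it to $[-H,H]$.
\STATE End the run as soon as one of the following holds:\\
(a) its $s$ observations in the current block have mean below $\tau-\sqrt{10L/s}$;\\
(b) its $n$ clipped statistics have sum above $2\eps n+4H\sqrt{Ln}$.
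\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\xi>0$ and suppose that $\alpha\ge|X|\,T^\xi$. With a suitable $q$, Algorithm~\ref{alg:fast} satisfies $\E R_T\le C_\xi\,\psi$ for all scenario functions with values in $[-1,1]$. The constant $C_\xi$ depends only on $\xi$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X$ be finite or infinite. Let $h_1,h_2\ge0$ be functions on $X$ with disjoint supports and common maximum $h>0$. Suppose that $a_1h_1+a_2h_2$ satisfies Assumption~\ref{as:F} for all $a_1,a_2\in[0,1]$. Then $\mathcal R(T,\alpha)\ge c\,h\,\psi$ for every periodic schedule, even if the scenarios are i.i.d.
\end{theorem}

We now combine the three theorems.

\begin{corollary}[Minimax regret and consistency]\label{cor:minimax}
Consider the unstructured case with $2\le|X|\le T$.
\begin{enumerate}
\item $\mathcal R(T,\alpha)$ equals $\sqrt{(\alpha+|X|)/T}$ up to factors polylogarithmic in $T$.
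\item If $\alpha\ge|X|T^\xi$, then $c\,\psi\le\mathcal R(T,\alpha)\le C_\xi\,\psi$.
\item Fix $X$. Under sub-Gaussian noise, $\alpha(T)$ admits consistency if and only if $\alpha(T)=o(T)$. Under Gaussian noise, every frequency admits consistency.
\end{enumerate}
\end{corollary}

For the lower bounds, take $h_1,h_2$ to be the indicators of two designs and note that $\psi\ge m^{-1/2}L^{-2}$. The term $c\sqrt{|X|/T}$ is the lower bound for a single repeated scenario~\cite[Theorem~15.2]{LS20}. For sufficiency in the third claim, use Theorem~\ref{thm:kernel} when $\alpha<|X|\sqrt T$ and Theorem~\ref{thm:upper} otherwise.

\section{Examples}\label{sec:examples}

Consider the Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$. Functions in its unit ball are uniformly H\"older continuous, so restricting to a grid of $T^{O(1)}$ points loses at most $1/T$. Its information gain is $T^{d/(2\nu+d)}$ up to logarithms~\cite{VKP21}, and a single scenario already forces regret of order $T^{-\nu/(2\nu+d)}$~\cite{SBC17}. Its Hilbert space contains smooth bump functions, so Theorem~\ref{thm:lower} applies. Together with Theorem~\ref{thm:kernel}, this shows that
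\[
\mathcal R(T,\alpha)\quad\text{is of order}\quad T^{-\nu/(2\nu+d)}+\sqrt{\alpha/T}
\]
up to logarithms, for every $\alpha$. Learning each scenario separately gives only $(\alpha/T)^{\nu/(2\nu+d)}$. For $\nu=5/2$, $d=10$ and $\alpha=T^{2/3}$, that is $T^{-1/18}$. The optimal rate is $T^{-1/6}$, the same as with no uncertainty at all. If $m$ is at most a small enough power of $T$, a grid of $\psi^{-O(1)}$ points satisfies the hypothesis of Theorem~\ref{thm:upper}. The minimax regret is then $\psi$ up to constants depending on the kernel.

Next, take a fixed unstructured design set and the three frequencies simulated in~\cite{BS18}. Corollary~\ref{cor:minimax} gives the following orders, with no logarithmic gap.
\begin{center}
\begin{tabular}{l|ccc}
Noise & $\alpha=T^{0.1}$ & $\alpha=T^{0.4}$ & $\alpha=T$\\ \hline
sub-Gaussian & $T^{-0.45}\log^{-3/2}T$ & $T^{-0.3}\log^{-3/2}T$ & $1$\\
Gaussian & $T^{-0.45}\log^{-3/2}T$ & $T^{-0.3}\log^{-3/2}T$ & $(\log\log T/\log T)^2$
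\end{tabular}
\end{center}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Attaining the max-min value of a stream of scenarios does not require learning the scenarios. The complexity of the kernel is paid for once, and re-draws add a term that does not depend on the kernel. When scenarios greatly outnumber designs we found the exact order of this term, and with it the condition for consistency.

Our algorithms need the schedule of re-draws, and we do not know whether Theorem~\ref{thm:kernel} holds for unannounced re-draws. The exact logarithmic factors outside the range of Theorem~\ref{thm:upper} also remain open.

\appendix
\section{Appendix: Mathematical Proofs}

We first fix notation for the levels. We may assume $\eps\le1$, because $R_T\le2$ always. Let $\tau^*$ be the largest of the numbers $1,1-\eps,\dots$ that is at most $J$, and call $\tau^*+l\eps$ \emph{level $l$}. The algorithms start at a level $l\le3/\eps$. At every level $l\ge0$ that they visit, $\tau\in[-2,1]$ and $\Delta(x)\in[-3,2]$. Since $J-F(x,\delta)\le\Delta(x)-(l-1)\eps$, we have
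\begin{equation}\label{eq:level}
(J-F(x,\delta))_+\le2\eps+\Delta(x)\,\one\{\Delta(x)>(l+1)\eps\}.
\end{equation}
At level $0$, $\Delta(x^*)\le0$ in every scenario.

\subsection{Proof of Lemma~\ref{lem:gamma}}

The matrix $\sum_xp(x)\phi(x)\phi(x)^\top$ has rank at most $|X|$ and trace at most $1+\max_xk(x,x)$. This gives the first bound.

For the second, write $k_x=k(x,\cdot)$ and $\Sigma=\sum_xp(x)k_xk_x^\top$. By Fischer's inequality it suffices to show that $\log\det(I+T\Sigma)\le3\gamma_T$. Concavity of $t\mapsto\log\det(I+t\Sigma)$ gives
\[
\log\det(I+T\Sigma)\le\sum_{t=0}^{T-1}\tr\big(\Sigma(I+t\Sigma)^{-1}\big).
\]
Draw $x_1,\dots,x_T$ independently from $p$, and let $\sigma_t^2=k_{x_{t+1}}^\top(I+\sum_{s\le t}k_{x_s}k_{x_s}^\top)^{-1}k_{x_{t+1}}\le1$. The matrix inverse is operator convex, so the term with index $t$ is at most $\E\sigma_t^2$. Finally, $\sigma_t^2\le\log(1+\sigma_t^2)/\log2$, and
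\[
\sum_t\log(1+\sigma_t^2)=\log\det\big(I+[k(x_s,x_t)]_{s,t}\big)\le2\gamma_T .
\]
Since $2/\log2<3$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

By~\eqref{eq:params} and $\eps\le1$, we have $T\ge40000$, $\Gamma\le T$, $\eps\ge T^{-1/2}$ and $\beta\le\eps/50$. The number of segments is $\alpha'\le\alpha+T\eps^2/n_0$. Every trial has
\begin{equation}\label{eq:jr}
\eps\le2^{-j_r}\le\sqrt{12n_0/r}.
\end{equation}

Call a trial \emph{accurate} if each of its estimates $G,G'$ at a stage $j$ is within $2^{-j}/4$ of the gap. One estimate fails with probability at most $2e^{-n_0/32}\le2T^{-10}$. Hence a trial is inaccurate with probability at most $2T^{-9}$.

\begin{lemma}[One trial]\label{lem:trial}
Condition on the past, and consider a trial of a design with gap $\Delta\in[-3,3]$. Let $\pi$ be the probability that its verdict is not \textsc{drop}, and $\kappa$ the probability that it is \textsc{keep}. Then:
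\begin{enumerate}
\item $|\E Z-\Delta|\le5T^{-4}$ and $\E Z^2\le16\pi$;
\item $\Delta\ge\pi/2-9\kappa/2-\beta$;
\item $\pi\ge\max(\eps/2,|\Delta|/6)$;
\item $|\Delta|$ times the expected length of the trial is at most $13n_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If an accurate trial enters stage $j$, then $|\Delta|\le3\cdot2^{-j}$. This is clear for $j=0$. For $j\ge1$ the previous stage was inconclusive, so $|\Delta|\le\frac54\,2^{-j+1}$. Consequently an accurate trial does not clip. If its verdict is \textsc{low}, then $\Delta\ge\frac34\,2^{-j}$ and $Z\ge\frac12$.

Let $\tilde Z$ be the output without clipping. Given that stage $j$ is entered, $\E\tilde Z=2^j\Delta$. This follows by backward induction on $j$: given $G$, the mean is either $2^j\E G'=2^j\Delta$ or $\frac12\cdot2^{j+1}\Delta$. Thus $\E\tilde Z=\Delta$. Also $\E\tilde Z^2\le10\cdot4^{j_r}\le10T$. By Cauchy--Schwarz, clipping changes the mean by at most $(10T\cdot2T^{-9})^{1/2}\le5T^{-4}$. The bound on $\E Z^2$ is immediate, which proves claim 1.

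Claim 2 follows from claim 1 and $\E Z\ge\frac12(\pi-\kappa)-4\kappa-9T^{-9}$.

Let $j^*$ be the largest $j\le j_r$ with $|\Delta|\le3\cdot2^{-j}$. By~\eqref{eq:jr}, $2^{-j^*}\ge\max(\eps,|\Delta|/3)$. An accurate trial that enters stage $j^*$ ends there with a verdict other than \textsc{drop}. Indeed, either $j^*=j_r$ or $|\Delta|>\frac32\,2^{-j^*}$. The probability of being dropped before stage $j^*$ is at most $1-2^{-j^*}$. Hence $\pi\ge2^{-j^*}-2T^{-9}\ge2^{-j^*}/2$, which is claim 3.

Stage $j$ is entered with probability at most $2^{-j}$ and takes at most $2n_04^j$ rounds. The expected length is therefore at most $4n_02^{j^*}+2T^{-8}$. Since $|\Delta|2^{j^*}\le3$, claim 4 follows.
\end{proof}

We follow Algorithm~\ref{alg:kernel} until it leaves level $0$, if it ever does.

\paragraph{Step 1: pruning.}
Removing $x$ from $S$ multiplies $\det A$ by $1-p(x)\phi(x)^\top A^{-1}\phi(x)\le e^{-2\Gamma p(x)}$. The quantity $\log\det(TA)$ starts at no more than $\Gamma$ and stays nonnegative. Hence $p(S)\ge\frac12$ at the end.

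For $x,x'\in S$ we then have $|\phi(x)^\top A^{-1}\phi(x')|\le2\Gamma$. Using also $\sum_{x\in S}p(x)\phi(x)\phi(x)^\top\preceq A$, we get
\begin{equation}\label{eq:z}
|z(x)|\le8\Gamma,\qquad\sum_{x\in S}p(x)z(x)^2\le Z^2\,\phi(\hat x)^\top A^{-1}\phi(\hat x)\le2\Gamma Z^2 .
\end{equation}
In particular, $s(x):=\eta(z(x)-\beta)$ satisfies $|s(x)|\le\frac12$.

\paragraph{Step 2: bias.}
A trial takes place within one scenario. There $\Delta(x)=\phi(x)^\top\vartheta$ with $\vartheta=(\tau,-F(\cdot,\delta))$ and $\|\vartheta\|^2\le5$. Take expectations over $\hat x$ and the trial. Lemma~\ref{lem:trial}(1) shows that, for $x\in S$, $\E z(x)$ is within $10\Gamma T^{-4}$ of
\[
\phi(x)^\top A^{-1}(A-I/T)\vartheta=\Delta(x)-\phi(x)^\top A^{-1}\vartheta/T .
\]
Since $A^{-1}\preceq TI$, Cauchy--Schwarz bounds the last term by $\sqrt{10\Gamma/T}$. Therefore
\begin{equation}\label{eq:bias}
|\E z(x)-\Delta(x)|\le\beta\qquad(x\in S).
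\end{equation}

\paragraph{Step 3: level $0$ is rarely left.}
Each trial multiplies $1/w(x^*)$ by $1+s(x^*)$ if $x^*\in S$, and leaves it unchanged otherwise. At level $0$, \eqref{eq:bias} gives $\E s(x^*)\le0$. So $1/w(x^*)$ is a nonnegative supermartingale that starts at $1$. Leaving the level requires $1/w(x^*)>T$. By the maximal inequality this has probability at most $1/T$, and so it contributes at most $2$ to $T\,\E R_T$.

\paragraph{Step 4: counting verdicts.}
Let $\pi,\kappa$ and $\bar\Delta$ now denote the averages of $\pi,\kappa$ and $\Delta(\hat x)$ over the draw of $\hat x$. By Lemma~\ref{lem:trial}(3), $3\beta\le\pi/8$. Then~\eqref{eq:bias}, Lemma~\ref{lem:trial}(2) and $\frac12\le p(S)\le1$ give
\[
\sum_{x\in S}p(x)\E s(x)\ge\eta\,p(S)(\bar\Delta-2\beta)\ge\eta\Big(\frac{3\pi}{16}-\frac{9\kappa}2\Big).
\]
By~\eqref{eq:z} and Lemma~\ref{lem:trial}(1),
\[
\sum_{x\in S}p(x)\E s(x)^2\le2\eta^2(32\Gamma\pi+\beta^2)\le66\eta^2\Gamma\pi\le\frac{\eta\pi}{32}.
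\]
Let $W'$ be the total weight after the update and before any reset. For $|s|\le\frac12$ we have $1/(1+s)\le1-s+2s^2$. Hence
\[
\E\log\frac{W'}W\le\E\frac{W'}W-1\le-\eta\Big(\frac\pi8-\frac{9\kappa}2\Big).
\]
Within one level, the total weight starts at $|X|$ and never falls below $1/(2T)$. Let $N_l$ count the verdicts other than \textsc{drop} at level $l$, and let $K_l$ count the verdicts \textsc{keep}. Summing over the trials of the level, of which there are at most $T$, gives
\begin{equation}\label{eq:count}
\E N_l\le8\eta^{-1}\log(2|X|T)+36\,\E K_l .
\end{equation}
A segment contains at most one verdict \textsc{keep}, so $\sum_lK_l\le\alpha'$.

\paragraph{Step 5: regret.}
The first term in~\eqref{eq:level} contributes $2\eps T$ in total. Consider the second term during a trial at level $l$, given its design. By Lemma~\ref{lem:trial}(3) and (4), its expected sum is at most
\[
13n_0\,\one\{\Delta>(l+1)\eps\}\le\frac{78\,n_0\,\pi}{(l+1)\eps}.
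\]
Since $\sum_l1/(l+1)\le CL$, \eqref{eq:count} shows that all trials together contribute at most
\[
\sum_l\frac{78\,n_0\,\E N_l}{(l+1)\eps}\le\frac{Cn_0}\eps\big(\Gamma L\log(|X|T)+\alpha'\big).
\]

It remains to count the rounds at the ends of segments. After an accurate trial with verdict \textsc{keep}, we have $\Delta\le\frac54\,2^{-j_r}$. By~\eqref{eq:jr}, keeping the design costs at most $\frac54\sqrt{12n_0r}\le8n_0/\eps$. Designs kept after inaccurate trials cost at most $1$ in expectation altogether. A segment with no kept design ends with fewer than $3n_0$ arbitrary queries, which cost at most $6n_0$.

Adding these terms and using $\alpha'\le\alpha+T\eps^2/n_0$, we obtain
\[
T\,\E R_T\le C\eps T+\frac{CL}\eps\big(\alpha+\Gamma L\log(|X|T)\big)\le C\eps T .
\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}

Define
\[
P(u):=\eps\,\Cheb_q(1-2u/a)^2=\frac\eps4\Big(\frac4a\Big)^{2q}\prod_{j=1}^{2q}(u-r_j),\qquad r_j\in[0,a].
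\]
By Section~\ref{sec:cheb}, $P(u)\ge u_-$ everywhere, $P\le\eps$ on $[0,a]$, and $P(sa)\le\eps(4s)^{2q}$ for $s\ge1$.

Suppose that each of $z_1,\dots,z_{2q}$ has mean $u$ and variance at most $v$, conditionally on its predecessors. Let $\hat P:=\frac\eps4(4/a)^{2q}\prod_j(z_j-r_j)$. Successive conditioning gives
\begin{equation}\label{eq:prod}
\E\hat P=P(u),\qquad\E\hat P^2\le\eps^2\Big(\frac{16\,((|u|+a)^2+v)}{a^2}\Big)^{2q}.
\end{equation}

\emph{Case (ii).} Let $\bar y$ be the mean of the observations. Draw $g_1,\dots,g_{2q}$ independently from $\mathcal N(0,2q/m)$, and let $\bar g$ be their mean. The variables $z_j=\bar y+g_j-\bar g$ are independent with law $\mathcal N(u,2q/m)$. So $Y=\hat P$ has all three properties.

\emph{Case (i).} Let $z_0$ be the mean of the first $\lceil m/2\rceil$ observations. For $s\ge0$,
\begin{equation}\label{eq:tail}
\Prob\big(\pm(z_0-u)\ge sa/2\big)\le e^{-ms^2a^2/16}\le e^{-6qs^2}.
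\end{equation}
Let $z_1,\dots,z_{2q}$ be the means of the next $2q$ batches of $\lfloor m/4q\rfloor$ observations. Then~\eqref{eq:prod} holds conditionally on $z_0$, with $v=8q/m\le a^2$. Set
\[
Y:=\one\{|z_0|\le a/2\}\,\hat P-\one\{z_0<-a/2\}\,z_1 ,
\]
so that $\E Y=\Prob(|z_0|\le a/2)P(u)-\Prob(z_0<-a/2)\,u$.

If $u<0$, then $\E Y\ge|u|\,\Prob(z_0\le a/2)\ge|u|/2$. Now let $u\ge0$. The first term of $\E Y$ lies in $[0,\eps]$. This is clear for $u\le a$, and for $u=sa>a$ it follows from $(4s)^{2q}e^{-6qs^2}\le1$. The second term lies in $[-\eps,0]$, because
\[
u\,\Prob(z_0<-a/2)\le u\,e^{-6q(1+2u/a)^2}\le\frac{a\,e^{-6q}}{24q}\le\eps .
\]

For the second moment, let $s=\max(1,|u|/a)$. The bound in~\eqref{eq:prod} is at most $\eps^2(80s^2)^{2q}$. If $s>1$, then $\Prob(|z_0|\le a/2)\le e^{-6qs^2}\le s^{-4q}$. So the first part of $Y$ contributes at most $\eps^2\,80^{2q}$. By~\eqref{eq:tail}, the second part contributes at most
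\[
\Prob(z_0<-a/2)(u^2+a^2)\le u_-^2+2a^2=u_-^2+32q^4\eps^2 .
\]
The sum is at most $\eps^2C^q+u_-^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $c_\xi\in(0,\frac14]$ be small enough in terms of $\xi$. If the noise is Gaussian and $m<L$, use case (ii) of Lemma~\ref{lem:stat} with $q=\lfloor c_\xi L/\log(eL/m)\rfloor$. Otherwise use case (i) with $q=\lfloor\min(m/4,c_\xi L)\rfloor$. If $q=0$, then $\psi$ is bounded below in terms of $\xi$ and there is nothing to prove. If $q\ge1$, then
\begin{equation}\label{eq:sizes}
c\,m^{-1/2}L^{-2}\le\eps\le C_\xi\psi,\qquad V\le T^{\xi/4},\qquad B\le CL^{5/2}\eps,\qquad H\le CL^5V\eps .
\end{equation}

For every design, level $l\ge0$ and block $i$, let $\bar Y_i$ be the clipped statistic computed from the values $-\Delta+n_t$ in that block. It is defined whether or not the design is queried. Let $\mu_i$ be its conditional mean at the start of the block. If $\Delta\le B$, clipping changes the mean by at most $\E Y^2/H\le\eps$. Hence
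\begin{equation}\label{eq:mu}
\mu_i\le2\eps\ \text{ if }\Delta\le0,\qquad\mu_i\ge\tfrac12\Delta_+-2\eps\ \text{ if }\Delta\le B .
\end{equation}
By the Azuma--Hoeffding inequality and a union bound, the following hold with probability at least $1-CT^{-3}$:
\begin{itemize}
\item $|\sum n_t|\le\sqrt{10Ls}$ over every interval of $s$ rounds;
\item $|\sum(\bar Y_i-\mu_i)|\le4H\sqrt{Ln}$ over every interval of $n$ blocks, for every design and level.
\end{itemize}
The complement contributes at most $C\eps$ to $\E R_T$, so we work on this event. Neither stopping rule can end the run of $x^*$ at level $0$. Thus~\eqref{eq:level} applies in every round.

Consider a run at level $l$. Call a block \emph{passed} if the run covers it completely and no stopping rule applies during it or at its end. The run consists of $n\ge0$ consecutive passed blocks and at most two further pieces, each within one block.

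In a piece of length $s$ with gap $\Delta>0$, rule (a) did not apply after $s-1$ rounds. Hence $s\le1+40L/\Delta^2$. The piece contributes at most $CL/((l+1)\eps)$ to the second term of~\eqref{eq:level}.

In a passed block, rule (a) gives $\Delta\le B$. So passed blocks contribute only at the at most $B/\eps$ levels with $(l+1)\eps<B$. Rule (b) did not apply after the $n$ passed blocks, so $\sum\mu_i\le2\eps n+8H\sqrt{Ln}$ over these blocks. By~\eqref{eq:mu},
\[
\sum_{\text{passed blocks}}\Delta_+\le8\eps n+16H\sqrt{Ln}\le16\eps n+\frac{8H^2L}{\eps}.
\]

Each level has at most $|X|$ runs. Summing over all runs and using~\eqref{eq:sizes},
\[
TR_T\le18\eps T+\frac{C|X|L^2}\eps+|X|\,\frac B\eps\cdot\frac{8mH^2L}\eps
\le C\eps T\Big(1+\frac{|X|V^2L^{14}}\alpha\Big).
\]
The last fraction is at most $T^{-\xi/2}L^{14}$, which is bounded in terms of $\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

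We need a safe and an unsafe distribution that the learner cannot tell apart. The learner must also be unable to find, within one block, a design that happens to be good in that block. The second-moment bound below ensures this.

\begin{lemma}[Matching moments]\label{lem:moments}
Let $q\ge1$ be an integer, $a>0$ and $b=a/q^2$. There are probability measures $\nu_0$ on $[0,a]$ and $\nu_1$ on $\{-b\}\cup[0,a]$ with the same first $q$ moments, such that $\nu_1(\{-b\})\ge2/5$ and both second moments are at most $9a^2/q$.
\end{lemma}

\begin{proof}
Let $\ell_j$ be the value at $-b$ of the Lagrange basis polynomial for the node $u_j$ of Section~\ref{sec:cheb}. Its sign is $(-1)^j=\Cheb_q(1-2u_j/a)$, so
\[
\sum_j|\ell_j|=\Cheb_q(1+2/q^2)\le\cosh2<4 .
\]
The signed measure with mass $1$ at $-b$ and mass $-\ell_j$ at each $u_j$ annihilates polynomials of degree at most $q$. Its positive and negative parts therefore have the same total mass, which lies in $[1,\frac52]$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively. For $j\ge1$ we have $|\ell_j|\le2|\ell_0|\,b/(u_j+b)\le8b/u_j$. So both second moments are at most $b^2+8bqa\le9a^2/q$.
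\end{proof}

\paragraph{Reduction to two designs.}
We use the scenarios $F=(\frac12+v_1)h_1+(\frac12+v_2)h_2$ with $|v_j|\le\frac18$. Treat a query $x$ in the support of $h_j$ as a query of ``design $j$'', and any other query as a query of design $1$. Give the learner an observation $y'$ with mean $\frac12+v_j$. It is either normal with variance $1$ or Bernoulli.

From $y'$ the learner can produce the actual observation. In the normal case this is $h_j(x)y'$ plus independent normal noise of variance $1-h_j(x)^2$. In the Bernoulli case we let the actual observation be $h_j(x)y'$, whose noise satisfies Assumption~\ref{as:noise}.

In environment $1$, draw $v_1\sim\nu_0$ and $v_2\sim\nu_1$ independently in each block. Environment $2$ exchanges the two laws. In both, $J\ge h/2$. Call a round \emph{bad} if the queried design has $v_j=-b$. Each bad round has regret at least $hb$.

\paragraph{Parameters.}
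In the three cases of~\eqref{eq:psi}, choose respectively:
\begin{enumerate}
\item normal observations, $q=\lceil L\rceil$ and $a^2=10^{-5}q/m$;
\item Bernoulli observations, $q=m$ and $a^2=10^{-5}$;
\item normal observations, $q=\lceil4L/\log(eL/m)\rceil$ and $a^2=10^{-5}$.
\end{enumerate}
In the third case, $\log y\le\sqrt y$ gives $m/q\le(eL/m)^{-1/2}$. In all three cases, $a\le\frac18$, $ma^2/q\le10^{-5}$ and $b\ge c\,\psi$.

\paragraph{The environments look alike.}
Let $\theta$ be the total variation distance between the laws of $m$ observations of one design when $v\sim\nu_0$ and when $v\sim\nu_1$. For Bernoulli observations $\theta=0$, because this law depends only on the first $m$ moments of $v$.

For normal observations the sample mean is sufficient. The density of $\mathcal N(\sqrt m\,v,1)$ with respect to $\mathcal N(0,1)$ is $\sum_j(\sqrt m\,v)^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. Moments of order $j\le q$ agree, and higher ones differ by at most $2a^j$. By Cauchy--Schwarz,
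\[
\theta\le\Big(\sum_{j>q}\frac{(ma^2)^j}{j!}\Big)^{1/2}\le\Big(\frac{e\,ma^2}q\Big)^{q/2}.
\]
This is at most $e^{-5q}\le T^{-5}$ in the first case. In the third case it is at most $e^{-5}(eL/m)^{-q/4}\le e^{-5}/T$.

The entire interaction can be simulated from $m$ observations of each design in each block. Hence its laws in the two environments are within $2\alpha\theta\le\frac12$ in total variation.

\paragraph{Adapting within a block does not help.}
Fix a block and the history $\omega$ before it. Let $Q_v$ be the law of the interaction in this block given $v=(v_1,v_2)$. Let $f(\omega)$ be the expected fraction of the block spent on design $2$ under $Q_{(0,0)}$.

For both types of observation, the chain rule gives $\mathrm{KL}(Q_{(0,0)}\|Q_v)\le3m(v_1^2+v_2^2)$. Average over $v$, which is independent of $\omega$. By the inequalities of Pinsker and Jensen and by Lemma~\ref{lem:moments}, the mean total variation distance between $Q_v$ and $Q_{(0,0)}$ is at most $\sqrt{27ma^2/q}<0.02$.

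Given $\omega$, the expected fraction of bad rounds in the block is therefore at least $\frac25f(\omega)-0.02$ in environment $1$. It is at least $\frac25(1-f(\omega))-0.02$ in environment $2$. The two laws of $\omega$ are within $\frac12$ in total variation. So the two unconditional expectations add up to at least $\frac25\cdot\frac12-0.04=0.16$.

This holds for every block. In one of the two environments, therefore, $\E R_T\ge0.08\,hb\ge c\,h\,\psi$. \qed

\end{document}
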